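# SD-MM Can Converge to Strict Saddle Points Despite Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diao and Sen proved that the accumulation points of their SD-MM algorithm for nonconvex two-stage stochastic programs are d-stationary. We show that this cannot be improved to second-order stationarity, even with random initialization and isotropic noise. For every fixed inner-loop tolerance, we construct programs in large dimension $n$ with a concave first-stage cost, simple recourse of polynomial size, and a quadratic expected cost. From a uniformly random feasible point, SD-MM stays near a nondegenerate saddle for $e^{\Omega(n)}$ iterations with probability arbitrarily close to one. If the additive noise consists of random signs, it converges to the saddle. On the same programs, every vanishing sequence of tolerances leads almost surely to a global minimizer. For general instances, we prove that SD-MM almost surely does not converge to an interior stationary point at which both expected costs are twice differentiable, the Hessian $A$ is nonsingular, and the gradient covariance $\Sigma$ satisfies $\operatorname{tr}(A^{-1}\Sigma)<0$. Under nondegenerate noise, a nonsingular matrix is the Hessian at a possible limit of this kind exactly when it has a positive eigenvalue.

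## 1 Introduction

We consider the nonconvex two-stage stochastic program

$$\min_{x\in X}\ \zeta(x)\triangleq\mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\big],\tag{1}$$

where $F(\cdot,\xi)$ is differentiable and concave, and

$$H(x,\xi)=\min\{\mathbf d^\top y:\ \mathbf Dy=\mathbf e(\xi)-\mathbf C(\xi)x,\ y\ge0\}.\tag{2}$$

The SD-MM algorithm of Diao and Sen [7] combines Stochastic Decomposition (Higle and Sen [9]) with majorization-minimization. Each outer iteration draws one sample and linearizes the sampled concave cost. An inner loop then adds cuts of the sampled recourse function until the model error is at most a fixed fraction of the proximal term. With probability one, all accumulation points are d-stationary [7, Theorem 2].

There are good reasons to expect more. Pemantle [15] shows that nondegenerate noise keeps stochastic approximation away from linearly unstable points. Lee et al. [11] obtain saddle avoidance from random initialization for several methods, including the exact proximal point method. Davis and Drusvyatskiy [6], Bianchi et al. [2] and Qiu et al. [17] extend such results to nonsmooth problems. The closest positive result is that of Davis, Díaz and Drusvyatskiy [5]: a perturbed inexact proximal method escapes strict saddles if its errors are small enough in terms of the dimension and other problem data.

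The nearest negative results have other causes. Ziyin et al. [18] make stochastic gradient descent converge to a maximum by using large constant steps and noise that vanishes there. Du et al. [8] delay noiseless gradient descent exponentially with a chain of saddles. Li and Hu [13] and Li [12] make the stochastic subgradient method converge to a nonminimizing point under persistent bounded noise. Their objectives are not weakly convex, and their limits have directions of first-order descent. Like them, we prove convergence by bounding a rescaled process. Our expected cost, however, is a nondegenerate quadratic, and every step decreases the current sample average.

We address three questions. (i) Can SD-MM converge to a strict saddle under nondegenerate noise? (ii) Which nondegenerate stationary points does it always avoid? (iii) Is the inner-loop tolerance responsible?

Our contributions answer them in turn.

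1. Every nonsingular Hessian with a positive eigenvalue can attract SD-MM from an open set of initial points, for a suitable recourse function and a suitable bounded noise with a density (Theorem 1). The instance depends on the proximal parameter and the tolerance. For one family of Hessians in high dimension, the noise can be isotropic and the initial point uniform on $X$ (Theorem 4).
2. Under a local smoothness assumption, a trace inequality is necessary for attraction (Theorem 2). It excludes nondegenerate interior maxima with nonzero noise.
3. On the instances of Theorem 1, vanishing tolerances remove the attraction whenever the noise has a component along negative curvature (Theorem 3).

The mechanism can be seen in two variables. Let the recourse have Hessian $\operatorname{diag}(3,4)$, let the proximal parameter be $1$, and let the negative gradient be $(1,t)$ with $t$ small. To first order in $t$, the inner loop tries the steps

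$$(1,t),\qquad(\tfrac12,\tfrac t3),\qquad(\tfrac14,\tfrac t3),\qquad(\tfrac14,-\tfrac t3),$$

and accepts the last. The second coordinate has changed sign. If the total curvature in that coordinate is $-3$, it takes a Newton step toward the saddle, and progress in the first coordinate pays for this ascent. New samples keep renewing the gradient in the first coordinate, so the noise sustains the trap. That look-ahead gradients can stabilize unwanted equilibria is known from min-max optimization [4].

Section 2 constructs and analyzes the instances. Section 3 proves the avoidance results, and Section 4 gives the isotropic example.

### 1.1 Technical Preliminaries and Notations

Norms are Euclidean or spectral. We use the assumptions of [7] for concave $F$, grouped as follows.

**A1** $X\subset\mathbb R^n$ is compact and convex.

**A2** $F(\cdot,\xi)$ is concave on $X$ and differentiable near $X$. Both $F$ and $\nabla F$ are bounded on $X$, uniformly in $\xi$.

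**A3** Problem (2) is feasible and $H\ge0$ on $X$. The data $\mathbf e,\mathbf C$ and the dual feasible set are bounded.

Let $f,h$ be the expectations of $F,H$. Let $f_\ell,h_\ell,\zeta_\ell$ be the averages over i.i.d. samples $\xi_1,\dots,\xi_\ell$, which are independent of $x^1$. A *cut* of a convex function at $y$ is an affine minorant that is exact at $y$.

**Algorithm 1 (SD-MM).** Fix $x^1\in X$, $c>0$ and tolerances $\theta_\ell\in(0,\frac14]$. For $\ell=1,2,\dots$:

1. Draw $\xi_\ell$. Let $\hat h$ be the maximum of a cut of $h_\ell$ at $x^\ell$, with slope $u_\ell$, and the *inherited cuts*. These are the cuts retained from the previous iteration, multiplied by $(\ell-1)/\ell$.
2. Compute the candidate $y=\arg\min_{x\in X}\nabla f_\ell(x^\ell)^\top x+\hat h(x)+\frac c2\|x-x^\ell\|^2$.
3. Test whether $h_\ell(y)-\hat h(y)\le\theta_\ell c\|y-x^\ell\|^2$, and then add a cut of $h_\ell$ at $y$ to $\hat h$. If the test held, set $x^{\ell+1}=y$. Otherwise return to step 2.

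The algorithm of [7] has $\theta_\ell\equiv\frac14$. We allow any nonanticipative choice of subgradients, and either pruning rule of [7] or none. All we use about inherited cuts is that they lie below

$$\tfrac{\ell-1}{\ell}h_{\ell-1}=h_\ell-\tfrac1\ell H(\cdot,\xi_\ell).\tag{3}$$

Put $\Delta_\ell=x^{\ell+1}-x^\ell$. By [7, Proposition 2],

$$\zeta_\ell(x^{\ell+1})\le\zeta_\ell(x^\ell)-\tfrac c4\|\Delta_\ell\|^2.\tag{4}$$

Almost surely $\Delta_\ell\to0$, and every accumulation point $\bar x$ is d-stationary, that is, $\zeta'(\bar x;x-\bar x)\ge0$ for all $x\in X$ [7, Proposition 3 and Theorem 2]. These proofs need only that the test with $\frac14$ holds at acceptance, so they cover all $\theta_\ell\le\frac14$.

Besides standard scalar concentration inequalities and the law of the iterated logarithm (LIL), we use three facts.

* The average $\bar z_\ell$ of $\ell$ i.i.d. centered vectors of norm at most $1$ satisfies $\mathbb P(\|\bar z_\ell\|\ge t)\le2e^{-\ell t^2/2}$ (Pinelis [16]).
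* A square-integrable martingale is almost surely $O(1)+o(\Lambda_N)$, where $\Lambda_N$ is its predictable quadratic variation.
* If $s$ is an $\alpha_1\alpha_2$-subgradient of a closed proper convex function at $x$, then some point within $\alpha_1$ of $x$ has a subgradient within $\alpha_2$ of $s$ (Brøndsted and Rockafellar [3]).

## 2 Saddle Points That Attract SD-MM

Fix $c>0$, a tolerance $\theta_\ell\equiv\theta\in(0,\frac14]$, and $b,\delta\in(0,1)$. Let $A$ be a nonsingular symmetric matrix with a positive eigenvalue. After a rotation, $A=\operatorname{diag}(a_1,\dots,a_n)$. Write $v_+$ and $v_-$ for the projections of $v$ onto the coordinates with $a_i>0$ and $a_i<0$.

In this section a *constant*, including one implied by $O(\cdot)$, depends only on $c,\theta,b,\delta,\|A\|$ and $\|A^{-1}\|$. In particular, it does not depend on $n$.

### 2.1 Instance Design

Let $k\ge2$ be the least even integer with $\rho\triangleq2^k-1\ge\|A\|/c$. Define

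$$\lambda_j=\frac{2^{j+1}-1}{2\rho}\quad(0\le j<k),\qquad\lambda_k=1,\qquad p_0=1,\qquad p_{j+1}(r)=1-\lambda_jr\,p_j(r).$$

By induction $p_j(\rho)=2^{-j}$ for $j\le k$, and hence $p_{k+1}(\rho)=2^{-k}>0$. Since $k$ is even, $p_{k+1}(r)\to-\infty$ as $r\to\infty$. We can therefore choose $R=\operatorname{diag}(r_i)$ with

$$r_i=\rho\ \text{ if }a_i>0,\qquad r_i>\rho\ \text{ and }\ p_{k+1}(r_i)=c/a_i\ \text{ if }a_i<0.\tag{5}$$

Then $\|R\|\le\bar r$ for a constant $\bar r$, and $Q\triangleq cR\succeq A$.

Next we realize $\frac12x^\top Qx$ as an expected recourse cost. Take $M\ge1$ and $H_0,\mu>0$, and put $K=\lceil\sqrt{M+2}/\mu\rceil$. For $U$ uniform on $(0,1)$, let $t_j=(j+U)\mu$ and

$$q(t,U)=\sum_{j=0}^{K-1}2\mu t_j\max\{|t|-t_j^2,0\}.$$

For $|t|\le M+1$,

$$\mathbb E\,q(t,U)=\tfrac12t^2,\qquad|s-t|\le4\mu\sqrt{|t|}\quad\text{for all }s\in\partial q(t,U).\tag{6}$$

Indeed, the expectation is $\int_0^{\sqrt{|t|}}2u(|t|-u^2)\,du$. For $t\ge0$, each one-sided derivative is a Riemann sum of mesh $\mu$ for the function $2u$ truncated at $u=\sqrt t$. This function has integral $t$ and total variation $4\sqrt t$. The case $t<0$ is symmetric.

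The instance has $X=[-M,M]^n$ and $\xi=(z,U)$, where $z$ is independent of $U$, $\mathbb Ez=0$ and $\|z\|\le1$. Its costs are

$$F(x,\xi)=\tfrac12x^\top(A-Q)x+z^\top x,\qquad H(x,\xi)=H_0+\sum_{i=1}^nQ_{ii}\,q(x_i,U).\tag{7}$$

The function $H$ is a simple recourse function. It has the $2nK$ rows $y^+-y^-=2\mu Q_{ii}t_j(\pm x_i-t_j^2)$ and one row $y^+-y^-=H_0$. Each row has its own pair of nonnegative variables, and the cost is the sum of the $y^+$. The dual feasible set is a unit cube, so A1–A3 hold. By (6),

$$\zeta(x)=H_0+\tfrac12x^\top Ax\quad\text{on }X.$$

**Remark 1:** The steps will have length $O(1/\ell)$. Evenly spread breakpoints would be spaced on that same scale. The breakpoints $t_j^2$ crowd near the origin, which makes $h_\ell$ nearly quadratic along each step. The fixed charge $H_0$ will keep the inherited cuts inactive.

### 2.2 Convergence Analysis

We first estimate the sampled recourse function, then analyze one inner loop, and finally control the outer iterations.

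Let $e_\ell(t)$ denote any element of $\frac1\ell\sum_{m\le\ell}\partial q(t,U_m)-t$, and apply this notation to vectors coordinatewise. The subgradients of $h_\ell$ at $x$ are the vectors $Q(x+e_\ell(x))$, and $e_\ell(0)=0$.

**Proposition 1.** *There is $\mu_0=\mu_0(M,\delta)\in(0,1]$ with the following property. Let $\beta\in(0,1]$ and $\mu\le\mu_0\beta^3$. Consider the event that*

$$|e_\ell(t)-e_\ell(t')|\le\beta\ell^{-1/32}\Big(|t-t'|+\frac1\ell+\max\{|t|,|t'|\}^4\Big)\tag{8}$$

*for all $t,t'\in[-M,M]$ and all choices of subgradients. Its failure probabilities, summed over $\ell\ge1$, total at most $\delta/2$.*

*Proof.* Put $\alpha=\beta\ell^{-1/32}/13$ and consider the grid $(\alpha/\ell)\mathbb Z\cap[-M-1,M+1]$. For grid points $t'<t$, let $r=\max\{|t|,|t'|\}$ and

$$Y=q'(t,U)-q'(t',U)-(t-t'),$$

using right derivatives. By (6), $\mathbb EY=0$ and $|Y|\le8\mu\sqrt r$. Convexity gives $Y\ge-(t-t')$. Thus $\mathbb E|Y|\le2(t-t')$ and $\mathbb EY^2\le16\mu\sqrt r\,(t-t')$.

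Let $W=\ell(t-t')+1+\ell r^4$, and note that $W\ge(\ell r^4)^{1/8}=\ell^{1/8}\sqrt r$. Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_{m\le\ell}Y_m\Big|>\alpha W\Big)\le2\exp\Big(-\frac{\alpha^2W}{64\mu\sqrt r}\Big)\le2\exp\Big(-\frac{\ell^{1/16}}{64\cdot13^2\mu_0\beta}\Big).$$

There are at most $C(M)\ell^4/\beta^2$ pairs of grid points. For small $\mu_0$, the sum over all pairs and all $\ell$ is at most $\delta/2$, uniformly in $\beta\le1$.

Now take arbitrary $t,t'$, with $r$ defined as before. Move $t$ to the next grid point on its right and $t'$ to the next on its left. Outside the exceptional event, monotonicity of subgradients gives

$$e_\ell(t)-e_\ell(t')\le\alpha\big(|t-t'|+3/\ell+(r+1/\ell)^4\big)+2\alpha/\ell.$$

Since $(r+1/\ell)^4\le8r^4+8/\ell$, this is at most the right side of (8). Exchanging $t$ and $t'$ completes the proof. ■

To describe one inner loop, let $v\in\mathbb R^n$ and let $\psi\ge0$ be a polyhedral convex function with $\psi(0)=0$. The *normalized loop* starts with $\hat\psi=0$. Its candidate $d$ minimizes $\hat\psi(d)+\frac12\|d-v\|^2$ over $\mathbb R^n$. It accepts $d$ if $\psi(d)-\hat\psi(d)\le\theta\|d\|^2$, and otherwise adds a cut of $\psi$ at $d$.

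**Proposition 2.** *Let $\eta>0$. Suppose that $\|s-Rd\|\le\eta$ whenever $\|d\|\le\|v\|$ and $s\in\partial\psi(d)$. Put $N=\|v_-\|+\eta$ and $\sigma=\min\{1,N/\|v_+\|\}$. Then every candidate has norm at most $\|v\|$ and equals $tv+O(N)$ for some $t\in[2^{-k},1]$. The accepted candidate satisfies*

$$d_+=2^{-k}v_++O(N),\qquad d_-=cA^{-1}v_-+O(\sigma N+\eta).\tag{9}$$

*Proof.* Every model $\hat\psi$ is minimized at $0$. Its proximal map fixes $0$ and is nonexpansive, so every candidate has norm at most $\|v\|$.

Let $\sigma_0<1$ be a constant small enough for the finitely many strict inequalities below. If $\sigma>\sigma_0$, then $\|v\|=O(\sigma N)$ and all claims follow. Otherwise, rescale so that $\|v_+\|=1$ and $N=\sigma$. Then $\psi(d)=\frac12d^\top Rd+O(\sigma)$ for $\|d\|\le\|v\|$.

Denote the candidates by $d_0=v,d_1,\dots$, and let $L_j$ be the cut at $d_j$, with slope $s_j$. We claim that for $j\le k$,

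$$d_j=2^{-j}v_++O(\sigma),$$

and that the model which produced $d_j$ vanishes there. This holds for $j=0$. Suppose it holds up to $j$. The model error at $d_j$ is $\frac\rho24^{-j}+O(\sigma)>\theta\|d_j\|^2$, so $d_j$ is rejected. Moreover, for $i\le j$ and $d=tv_++O(\sigma)$ with $t\in[0,1]$,

$$s_i=\rho2^{-i}v_++O(\sigma),\qquad L_i(d)=\rho2^{-i}(t-2^{-i-1})+O(\sigma).\tag{10}$$

If $j<k$, put $\hat\lambda_j=L_j(v)/\|s_j\|^2$. By (10), $\hat\lambda_j=\lambda_j+O(\sigma)\in(0,1)$. The point $d=v-\hat\lambda_js_j$ equals $2^{-j-1}v_++O(\sigma)$. It satisfies $L_j(d)=0$, and $L_i(d)<0$ for $i<j$. Hence $\hat\psi(d)=0$, and $\partial\hat\psi(d)$ is the segment $[0,s_j]$, which contains $v-d$. Thus $d=d_{j+1}$, and the claim follows.

For $j=k$, put $\hat\lambda_k=1$ and $d=v-s_k=2^{-k}v_++O(\sigma)$. By (10), $L_k(d)=\frac\rho24^{-k}+O(\sigma)$, while $L_i(d)\le O(\sigma)$ for $i<k$. Only $L_k$ is active, so $d=d_{k+1}$. The model error there is $O(\sigma)<\theta\|d\|^2$, and $d_{k+1}$ is accepted.

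It remains to estimate the negative part. We have

$$(d_{j+1})_-=v_--\hat\lambda_jR(d_j)_-+O(\eta),\qquad\hat\lambda_j=\lambda_j+O(\sigma).$$

By induction, $(d_j)_-=p_j(R)v_-+O(\sigma\|v_-\|+\eta)$. Now (5) gives (9). ■

For the outer iterations, define the scaled step $d^\ell=\ell\Delta_\ell$ and the scaled subgradient

$$G^\ell=\ell\big(\nabla f_\ell(x^\ell)+u_\ell\big)=\ell\big(Ax^\ell+\bar z_\ell+Qe_\ell(x^\ell)\big).\tag{11}$$

Separating the last sample in $G^{\ell+1}$ gives

$$G^{\ell+1}=\Big(1+\frac1\ell\Big)\Big[G^\ell+Ad^\ell+\ell Q\big(e_\ell(x^{\ell+1})-e_\ell(x^\ell)\big)\Big]+z_{\ell+1}-\bar z_\ell+\omega_\ell.\tag{12}$$

Here $\omega_\ell$ is $Q$ times the difference between the new sample's subgradient error at $x^{\ell+1}$ and $e_\ell(x^{\ell+1})$. By (6),

$$\|Qe_\ell(x)\|\le4\mu\|Q\|\sqrt{n\|x\|_\infty},\qquad\|\omega_\ell\|\le8\mu\|Q\|\sqrt{n\|x^{\ell+1}\|_\infty}.\tag{13}$$

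**Theorem 1.** *There are constants $M,H_0,C,\varepsilon_0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, some $\mu$ with $K\le Cn^{3/2}\varepsilon^{-3}$ gives the instance (7) the following property. Suppose that*

$$\|z_-\|\le\varepsilon\ \text{ almost surely},\qquad\|x^1\|\le2,\qquad\|x^1_-\|\le\varepsilon,$$

*and let $T=\inf\{\ell:\|(z_\ell)_+\|<b\}$. With probability at least $1-\delta$,*

$$\|x^\ell\|\le C\ell^{-1/4}\quad\text{for all }\ell<T.$$

*In particular, if $\|z_+\|\ge b$ almost surely, then $\mathbb P(x^\ell\to0)\ge1-\delta$.*

*Proof.* **Step 1: Parameters.** Set

$$\gamma=1-\frac{2^{-k}}{c\|A^{-1}\|}\in(0,1),\qquad B_0=2\|A\|+3,\qquad B=1+\frac{B_0}{(1-\gamma)^2},$$

$$M=2+\|A^{-1}\|(B+2)+B/c,\qquad H_0=\bar rB^2/c+B.$$

Note that $0<1-2^{-k}a_i/c\le\gamma$ when $a_i>0$. For $\varepsilon\le1$, take $\beta=\kappa\varepsilon/\sqrt n$ and $\mu=\mu_0\beta^3$, where $\kappa$ is a small constant. This gives the bound on $K$ and makes both quantities in (13) at most $\varepsilon$.

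By Proposition 1 and Pinelis' inequality, there is a constant $\Gamma$ such that, with probability at least $1-\delta$, both (8) and $\|\bar z_\ell\|\le\Gamma\ell^{-1/4}$ hold for all $\ell$. We work on this event.

**Step 2: One outer iteration.** Suppose $\|G^\ell\|\le B$. By (11), $\|Ax^\ell\|\le B+2$, so the ball $\mathcal B$ of radius $B/(c\ell)$ about $x^\ell$ lies in $X$. Taking $t'=0$ in (8) gives

$$\|e_\ell(x^\ell)\|\le\beta\big((1+M^3)\|x^\ell\|+\sqrt n/\ell\big).$$

For small $\kappa$, substitution in (11) yields

$$\|x^\ell\|\le2\|A^{-1}\|\big(\|\bar z_\ell\|+(\|G^\ell\|+1)/\ell\big).\tag{14}$$

Thus all points of $\mathcal B$ have norm $O(\ell^{-1/4})$. A second use of (8) gives

$$\ell\|e_\ell(x)-e_\ell(x^\ell)\|=O(\beta\sqrt n)=O(\kappa\varepsilon)\qquad(x\in\mathcal B),\tag{15}$$

with an implied constant independent of $\kappa$.

Put $v=-G^\ell/c$ and

$$\psi(d)=\frac{\ell^2}{c}\big[h_\ell(x^\ell+d/\ell)-h_\ell(x^\ell)-u_\ell^\top d/\ell\big].$$

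The subgradients of $\psi$ are $Rd+\ell R(e_\ell(x^\ell+d/\ell)-e_\ell(x^\ell))$. By (15), we can fix $\kappa$ so that Proposition 2 applies with $\eta=\varepsilon$.

In the variable $d=\ell(x-x^\ell)$, the inner loop is the normalized loop with the inherited cuts and the constraint $x\in X$ added. On $\mathcal B$ we have $\psi\le H_0/c$. By (3), the transformed inherited cuts are at most $\psi-\ell H_0/c\le0$ there. The two additions therefore leave each master objective unchanged on $\mathcal B$, and can only increase it elsewhere. All candidates of the normalized loop lie in $\mathcal B$, so the two loops coincide.

Write $P_\ell=\|G^\ell_+\|$ and $N_\ell=\|G^\ell_-\|+\varepsilon$. By (9),

$$(G^\ell+Ad^\ell)_+=(I-2^{-k}A/c)G^\ell_++O(N_\ell),$$

$$(G^\ell+Ad^\ell)_-=O\big(\min\{N_\ell,N_\ell^2/P_\ell\}+\varepsilon\big).$$

Combining these with (12), (13) and (15), we find a constant $C_1\ge1$ such that

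$$\big|P_{\ell+1}-\|(z_{\ell+1}-\bar z_\ell)_+\|\big|\le(1+1/\ell)\gamma P_\ell+C_1N_\ell,\tag{16}$$

$$N_{\ell+1}\le C_1\big(\min\{N_\ell,N_\ell^2/P_\ell\}+\varepsilon\big)\le2C_1N_\ell.\tag{17}$$

**Step 3: Induction.** Choose a constant $\ell_0\ge2$ such that $(1+1/\ell)\gamma\le1$ and $\Gamma\ell^{-1/4}\le b/4$ for $\ell\ge\ell_0$. Set

$$C_2=(\|A\|+3)(2C_1)^{\ell_0},\qquad\varepsilon_0=b/(4C_1C_2^2).$$

We claim that

$$P_\ell\le B-1,\qquad N_\ell\le C_2\varepsilon\qquad(\ell<T).\tag{18}$$

This implies $\|G^\ell\|\le B$, and then (14) proves the theorem.

By (11), $P_1\le B_0$ and $N_1\le(\|A\|+3)\varepsilon$. Assume (18) up to $\ell$, with $\ell+1<T$. By (16), $P_{j+1}\le(1+1/j)\gamma P_j+B_0$ for $j\le\ell$. Hence

$$P_{\ell+1}\le B_0\sum_{j=1}^{\ell+1}\frac{\ell+1}{j}\gamma^{\ell+1-j}\le B_0\sum_{m\ge0}(m+1)\gamma^m=B-1.$$

If $\ell\le\ell_0$, then (17) gives $N_{\ell+1}\le(2C_1)^\ell N_1\le C_2\varepsilon$.

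Let $\ell>\ell_0$. If $P_{\ell-1}<b/4$, then (16) and $\|(z_\ell)_+\|\ge b$ give $P_\ell\ge b-3(b/4)$. Thus $P_j\ge b/4$ for at least one $j\in\{\ell-1,\ell\}$. For that $j$, (17) gives

$$N_{j+1}\le C_1(4C_2^2\varepsilon^2/b+\varepsilon)\le2C_1\varepsilon.$$

In either case $N_{\ell+1}\le(2C_1)^2\varepsilon\le C_2\varepsilon$. ■

**Remark 2:** The sample gradient at the origin is exactly $z$. With $b=\frac12$, we may take $z$ uniform on $\{\frac12\le\|z_+\|\le\frac34,\ \|z_-\|\le\varepsilon\}$. This noise has a density and a positive definite covariance. Convergence to a strict saddle thus occurs already for $n=2$.

## 3 Stationary Points That SD-MM Avoids

In this section, implied constants may depend on the instance and on the sample path.

Suppose $x^\ell$ converges to an interior point of $X$. For large $\ell$, the vector $-\nabla f_\ell(x^\ell)-c\Delta_\ell$ is a subgradient of the accepted model at $x^{\ell+1}$. By the acceptance test, it is a $\theta_\ell c\|\Delta_\ell\|^2$-subgradient of $h_\ell$ restricted to $X$. The Brøndsted–Rockafellar theorem gives a point $y^\ell$, interior for large $\ell$, and $s^\ell\in\partial h_\ell(y^\ell)$ such that

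$$\|y^\ell-x^{\ell+1}\|\le\sqrt{\theta_\ell}\,\|\Delta_\ell\|,\qquad\|\nabla f_\ell(x^\ell)+s^\ell+c\Delta_\ell\|\le c\sqrt{\theta_\ell}\,\|\Delta_\ell\|.\tag{19}$$

### 3.1 A Trace Condition

Consider any instance satisfying A1–A3, and a point $x^*$ with the following property.

**A4** $x^*$ is interior to $X$, both $f$ and $h$ have second-order Taylor expansions at $x^*$, $\nabla\zeta(x^*)=0$, and $A=\nabla^2\zeta(x^*)$ is nonsingular.

Translate so that $x^*=0$. The jump of each partial derivative of $H(\cdot,\xi)$ at $0$ is nonnegative and has mean zero. Hence $H(\cdot,\xi)$ is almost surely differentiable at $0$. Define

$$z_\ell=\nabla F(0,\xi_\ell)+\nabla H(0,\xi_\ell),\qquad\Sigma=\mathbb E\,z_1z_1^\top.$$

These vectors are bounded and centered. The next two propositions are of a known type (see Niemiro [14] and Bercu [1]). We prove the forms we need.

**Proposition 3.** *Let $\Psi$ be $H$ or $-F$. Let $\Psi_\ell$ be its sample average and $S$ the Hessian of its expectation at $0$. Almost surely, as $\ell\to\infty$ and $x\to0$,*

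$$D_\ell(x)\triangleq\Psi_\ell(x)-\Psi_\ell(0)-\nabla\Psi_\ell(0)^\top x=\tfrac12x^\top Sx+o(\|x\|^2+1/\ell),$$

*and every $s\in\partial\Psi_\ell(x)$ equals $\nabla\Psi_\ell(0)+Sx+o(\|x\|+\ell^{-1/2})$.*

*Proof.* On a small ball about $0$, each summand of $D_\ell(x)$ is nonnegative, is $O(\|x\|)$, and has mean $O(\|x\|^2)$, with deterministic constants. For $\eta>0$, Bernstein's inequality gives

$$\mathbb P\big(|D_\ell(x)-\mathbb ED_\ell(x)|>\eta\|x\|^2\big)\le2e^{-c_\eta\ell\|x\|}$$

for some $c_\eta>0$. Apply this to the points of norm at least $\frac12\ell^{-3/4}$ in a grid of mesh $\ell^{-2}$. The Borel–Cantelli lemma and Lipschitz continuity prove the first claim for $\|x\|\ge\ell^{-3/4}$. Inside that sphere, convexity gives $0\le D_\ell=O(\ell^{-3/2})$.

For the second claim, let $r=\|x\|+\ell^{-1/2}$, $\tau\in(0,1)$ and $\|w\|=1$. By convexity,

$$(s-\nabla\Psi_\ell(0))^\top w\le\frac{D_\ell(x+\tau rw)-D_\ell(x)}{\tau r}\le w^\top Sx+\tau r\|S\|+\frac{o(r)}\tau.$$

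This is uniform in $w$, and $\tau$ is arbitrary. ■

**Proposition 4.** *For every symmetric matrix $S$, almost surely*

$$\sum_{\ell\le N}\bar z_\ell^\top S\bar z_\ell=(\operatorname{tr}(S\Sigma)+o(1))\log N.$$

*Proof.* Let $Y_\ell=\ell\,\bar z_\ell^\top S\bar z_\ell$, which is $O(\log\log\ell)$ by the LIL. We have

$$Y_{\ell+1}-Y_\ell=-\frac{\ell}{\ell+1}\bar z_\ell^\top S\bar z_\ell+\frac{2\ell}{\ell+1}\bar z_\ell^\top Sz_{\ell+1}+\frac{z_{\ell+1}^\top Sz_{\ell+1}}{\ell+1}.$$

The last terms sum to $\operatorname{tr}(S\Sigma)\log N+O(1)$. The middle terms sum to a martingale that is $O(1)+o(\sum_{\ell\le N}\|\bar z_\ell\|^2)$. This proves the claim first for $S=I$, and then for every $S$. ■

The next proof follows the cumulative sample cost, as in the "be the leader" argument of online learning [10].

**Theorem 2.** *Suppose A1–A4 hold and $\operatorname{tr}(A^{-1}\Sigma)<0$. Then $\mathbb P(x^\ell\to x^*)=0$ for every initial point and all tolerances $\theta_\ell\le\frac14$.*

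*Proof.* Let $\Phi(x,\xi)=(F+H)(x,\xi)-(F+H)(0,\xi)$ and $V_\ell=\sum_{m\le\ell}\Phi(x^{\ell+1},\xi_m)$. Since $\Phi$ is bounded, $V_\ell=O(\ell)$. By (4),

$$V_\ell\le V_{\ell-1}+\Phi(x^\ell,\xi_\ell)-\tfrac c4\ell\|\Delta_\ell\|^2.\tag{20}$$

Work on the event $x^\ell\to0$, discarding null sets. Proposition 3 and (19) give $Ax^\ell+\bar z_\ell=O(\|\Delta_\ell\|)+o(\|x^\ell\|+\ell^{-1/2})$. As $A$ is nonsingular,

$$x^\ell=-A^{-1}\bar z_\ell+O(\|\Delta_\ell\|)+o(\|\bar z_\ell\|+\ell^{-1/2}).\tag{21}$$

Using $\|\Delta_\ell\|\|\bar z_\ell\|\le\ell^{1/2}\|\Delta_\ell\|^2+\ell^{-1/2}\|\bar z_\ell\|^2$, we obtain

$$\zeta(x^\ell)-\zeta(0)=\tfrac12\bar z_\ell^\top A^{-1}\bar z_\ell+o\big(\ell\|\Delta_\ell\|^2+\|\bar z_\ell\|^2+1/\ell\big).$$

The variables $\Phi(x^\ell,\xi_\ell)-\zeta(x^\ell)+\zeta(0)$ are martingale differences with conditional variances $O(\|x^\ell\|^2)$. By (21) and Proposition 4, their sum up to $N$ is $o(\log N+\sum_{\ell\le N}\|\Delta_\ell\|^2)$.

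Now sum (20). Its last term absorbs all errors involving $\Delta_\ell$, up to $O(1)$. Proposition 4 gives

$$V_N\le\big(\tfrac12\operatorname{tr}(A^{-1}\Sigma)+o(1)\big)\log N.$$

Thus $V_{\ell-1}\le-a\log\ell$ for some $a>0$ and all large $\ell$.

On the other hand, Proposition 3 and the LIL give $|V_{\ell-1}|=O(\ell\|x^\ell\|^2+\log\log\ell)$. Hence $|V_{\ell-1}|=O(\ell\|x^\ell\|^2)$ and $\|\bar z_\ell\|+\ell^{-1/2}=o(\|x^\ell\|)$. By (21), $\|x^\ell\|=O(\|\Delta_\ell\|)$, so $|V_{\ell-1}|=O(\ell\|\Delta_\ell\|^2)$.

Since $\Phi$ is bounded and $V_\ell\to-\infty$, (20) now gives $V_\ell\le(1+a')V_{\ell-1}<0$ for some $a'>0$ and all large $\ell$. This contradicts $V_\ell=O(\ell)$. ■

**Corollary 1.** *Fix $c$ and a constant tolerance, and let $A$ be nonsingular and symmetric. The following are equivalent.*

1. *For some instance satisfying A1–A3 and some initial point, SD-MM converges with positive probability to a point satisfying A4 with Hessian $A$ and $\Sigma\succ0$.*
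2. *$A$ has a positive eigenvalue.*

*Proof.* If $A\prec0$ and $\Sigma\succ0$, then $\operatorname{tr}(A^{-1}\Sigma)<0$ and Theorem 2 applies. Otherwise use Theorem 1 and Remark 2. ■

### 3.2 Vanishing Tolerances

**Theorem 3.** *Take an instance of Theorem 1 in which $z_-$ is not almost surely zero. The cube may be replaced by any compact convex subset with $0$ in its interior. If SD-MM is run with $\theta_\ell\to0$, then $\mathbb P(x^\ell\to0)=0$ for every initial point.*

*Proof.* Work on $\mathcal E=\{x^\ell\to0\}$. Almost surely $\ell\|\bar z_\ell\|^4\to0$, and (8) holds for all large $\ell$. So does (14), whose derivation used only (8) and (11).

Let $r$ be the largest norm among $x^\ell,x^{\ell+1},y^\ell$, and put $g_\ell=\|G^\ell\|+\|d^\ell\|+1$. Eventually $r\le1$ and $r=O(\|\bar z_\ell\|+g_\ell/\ell)$, so $\ell r^4=O(g_\ell)$. By (8),

$$\ell\big(e_\ell(x)-e_\ell(x^\ell)\big)=o(g_\ell)\qquad\text{for }x\in\{x^{\ell+1},y^\ell\}.$$

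Multiplying (19) by $\ell$ gives $G^\ell+(Q+cI)d^\ell=o(g_\ell)$. In particular $g_\ell=O(\|G^\ell\|+1)$. Equations (12) and (13) then yield

$$G^{\ell+1}=JG^\ell+z_{\ell+1}+o(\|G^\ell\|+1),\qquad J=I-A(Q+cI)^{-1}.\tag{22}$$

For some $\lambda\in(0,\frac12)$, we have $0\le J_{ii}\le1-2\lambda$ when $a_i>0$, and $J_{ii}\ge1+2\lambda$ when $a_i<0$.

We first show that $G^\ell$ is bounded. Let $P_\ell=\|G^\ell_+\|$, $W_\ell=\|G^\ell_-\|$ and $m_\ell=\max\{P_\ell,4/\lambda\}$. For large $\ell$,

$$P_{\ell+1}\le(1-2\lambda)P_\ell+\tfrac\lambda2(P_\ell+W_\ell)+2,$$

$$W_{\ell+1}\ge(1+2\lambda)W_\ell-\tfrac\lambda2(P_\ell+W_\ell)-2.$$

If $W_\ell\ge m_\ell$, then $W_{\ell+1}\ge(1+\lambda/2)W_\ell$ and $m_{\ell+1}\le W_\ell$. The condition then persists and $W_\ell$ grows geometrically, which contradicts $G^\ell=O(\ell)$. So $W_\ell<m_\ell$ for all large $\ell$. The first inequality then gives $m_{\ell+1}\le m_\ell$, and $G^\ell$ is bounded.

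Choose $i$ with $a_i<0$ such that the $i$th coordinate of $z$ has positive variance. The error in (22) is now $o(1)$. Iterating its $i$th coordinate and using boundedness, we get

$$G_i^\ell+Z_\ell\to0\ \text{ on }\mathcal E,\qquad Z_\ell=\sum_{j\ge1}J_{ii}^{-j}(z_{\ell+j})_i.$$

The variable $Z_\ell$ has a fixed law of positive variance. It is independent of the history $\mathcal F_\ell$ through iteration $\ell$, which determines $G^\ell$. Hence there is $\tau>0$ with $\mathbb P(|G_i^\ell+Z_\ell|\le\tau\mid\mathcal F_\ell)\le1-\tau$.

Choose $\mathcal E_\ell\in\mathcal F_\ell$ with $\mathbb P(\mathcal E\,\triangle\,\mathcal E_\ell)\to0$. Then

$$\mathbb P(\mathcal E)=\lim_{\ell\to\infty}\mathbb P\big(\mathcal E_\ell\cap\{|G_i^\ell+Z_\ell|\le\tau\}\big)\le(1-\tau)\mathbb P(\mathcal E),$$

so $\mathbb P(\mathcal E)=0$. ■

## 4 An Example with Isotropic Noise

Theorem 1 requires the noise and the initial point to have small components along negative curvature. With one such direction in high dimension, isotropic choices meet both requirements.

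Take $c=1$ and $A=\operatorname{diag}(1,\dots,1,-3)$. Then $k=2$ and $p_3(r)=1-r+r^2/2-r^3/12$. Since $p_3(4)=-\frac13$, we may take $Q=\operatorname{diag}(3,\dots,3,4)$. Let $X$ be the ball of radius $2$ about the origin. The costs are

$$F(x,\xi)=-\sum_{i<n}x_i^2-\tfrac72x_n^2+z^\top x,\qquad\zeta(x)=H_0+\tfrac12\sum_{i<n}x_i^2-\tfrac32x_n^2.$$

There are exactly three stationary points: the global minimizers $(0,\dots,0,\pm2)$, and the saddle $0$, whose optimality gap is $6$.

Let $z=(w_1,\dots,w_n)/\sqrt n$, where the $w_i\in[-1,1]$ are i.i.d. with mean zero and variance $\nu>0$. Thus $\Sigma=(\nu/n)I$.

**Theorem 4.** *Fix $\theta\in(0,\frac14]$, $\delta\in(0,1)$ and the law of $w_1$. There is $C$ such that, for all large $n$, the recourse function (7) can be chosen with at most $Cn^{5/2}$ rows so that the following hold when $x^1$ is uniform on $X$.*

1. *If $\theta_\ell\equiv\theta$, then with probability at least $1-\delta$ we have $\|x^\ell\|\le C\ell^{-1/4}$ for all $\ell\le e^{\nu^2n/4}$.*
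2. *If also $|w_1|$ is bounded away from zero, then with probability at least $1-\delta$ this bound holds for all $\ell$, and SD-MM converges to the saddle.*
3. *If instead $\theta_\ell\to0$, then SD-MM converges to a global minimizer with probability one.*

*Proof.* Take $b=w_0/2$ if $|w_1|\ge w_0>0$ almost surely, and $b=\sqrt\nu/2$ otherwise. Use the constants of Theorem 1 with $\delta/3$ in place of $\delta$.

That proof remains valid on the ball if the candidates of each normalized loop are feasible. We check this within its induction. By (11), (13) and (18), $x_n^\ell=O(\varepsilon)$, and hence $G^\ell/\ell=x^\ell+\bar z_\ell+O(\varepsilon)$. By Proposition 2, each candidate is

$$(1-t)x^\ell-t\bar z_\ell+O(\varepsilon)\quad\text{for some }t\in[\tfrac14,1].$$

Its norm is at most $2-t+O(\varepsilon)$. Fix $\varepsilon\le\varepsilon_0$, independent of $n$, so that this is less than $2$. The number of rows is then $2nK+1=O(n^{5/2})$.

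For large $n$ we have $\|z_-\|\le n^{-1/2}\le\varepsilon$ and $\mathbb P(|x_n^1|>\varepsilon)\le4/(n\varepsilon^2)\le\delta/3$. If $|w_1|\ge w_0$, then $T=\infty$. Otherwise, Hoeffding's inequality gives

$$\mathbb P(\|z_+\|<b)\le\mathbb P\Big(\frac1{n-1}\sum_{i<n}w_i^2<\frac\nu2\Big)\le e^{-(n-1)\nu^2/2},$$

so $\mathbb P(T\le e^{\nu^2n/4})\le\delta/3$ for large $n$. This proves the first two claims.

For the third, almost surely $\Delta_\ell\to0$ and all accumulation points are stationary. There are only three stationary points, so the sequence converges to one of them. Theorem 3 excludes the origin. ■

## 5 Conclusions

No fixed inner-loop tolerance makes SD-MM avoid strict saddles on all instances, even with isotropic noise and a uniformly random initial point. Under A4 and nondegenerate noise, the only Hessians that it always avoids are the negative definite ones. On the example of Section 4, letting the tolerance decrease to zero, however slowly, restores convergence to a global minimizer.

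These results concern SD-MM with the linear surrogate of a concave cost. They do not cover the quadratic surrogate or the nearest-neighbor variant in [7]. Two questions remain open: whether every pair $(A,\Sigma)$ with $\operatorname{tr}(A^{-1}\Sigma)>0$ occurs at a limit, and whether vanishing tolerances ensure saddle avoidance for every recourse function.

## References

[1] B. Bercu, *On the convergence of moments in the almost sure central limit theorem for martingales with statistical applications*, Stochastic Processes and their Applications, 111 (2004).

[2] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Mathematics of Operations Research, 49 (2024).

[3] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proceedings of the American Mathematical Society, 16 (1965).

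[4] C. Daskalakis and I. Panageas, *The limit points of (optimistic) gradient descent in min-max optimization*, Advances in Neural Information Processing Systems, 31 (2018).

[5] D. Davis, M. Díaz, and D. Drusvyatskiy, *Escaping strict saddle points of the Moreau envelope in nonsmooth optimization*, SIAM Journal on Optimization, 32 (2022).

[6] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, Foundations of Computational Mathematics, 22 (2022).

[7] S. Diao and S. Sen, *Online non-parametric estimation for nonconvex stochastic programming*, preprint, May 2022.

[8] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, Advances in Neural Information Processing Systems, 30 (2017).

[9] J. L. Higle and S. Sen, *Stochastic decomposition: An algorithm for two-stage linear programs with recourse*, Mathematics of Operations Research, 16 (1991).

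[10] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, Journal of Computer and System Sciences, 71 (2005).

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Mathematical Programming, 176 (2019).

[12] J. Li, *Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions*, arXiv:2610.11298, (2026).

[13] S. Li and J. Hu, *Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance*, arXiv:2610.07777, (2026).

[14] W. Niemiro, *Asymptotics for M-estimators defined by convex minimization*, The Annals of Statistics, 20 (1992).

[15] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, The Annals of Probability, 18 (1990).

[16] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, The Annals of Probability, 22 (1994).

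[17] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, *Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework*, arXiv:2608.03001, (2026).

[18] L. Ziyin, B. Li, J. B. Simon, and M. Ueda, *SGD with a constant large learning rate can converge to local maxima*, arXiv:2107.11774, (2021).
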